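\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Short Proof of Logarithmic-Cost Memorization\\ with Conditional Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditional computation lets a neural network use only a small part of itself on each input. Koyuncu proved that a Rectified Linear Unit (ReLU) network can memorize $n$ patterns so that each one activates only $O(\log n)$ neurons and weights, and can therefore be recalled with $O(\log n)$ operations. We give a simpler proof of this theorem. Our network is a binary search tree with two neurons per node, defined by one recursion and verified by one induction. For inputs in $\mathbb{R}^p$ and outputs in $\mathbb{R}^r$, it also lowers the number of active weights from $O(rp+p^2\log n)$ to $O(p+r+\log n)$. Short proofs of the accompanying synthesis theorem and converse are included, so that the entire $\Theta(\log n)$ result is derived from the definitions.
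\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Conditional Computation}

A network with conditional computation decides, input by input, which of its parts to evaluate \cite{bengio}. Early-exit networks \cite{branchynet} and mixtures of experts \cite{shazeer} are familiar examples. Fast feedforward networks \cite{belcak} arrange their gates in a binary tree and reach a block of neurons in logarithmic time.

An ordinary ReLU network can behave similarly without any gates, since a subnetwork that receives only zeros need not be evaluated. Huang \cite[Lemmas 2 and 3]{huang} realizes a decision tree on $\mathbb{R}^p$ with $p$ ReLUs per node. Sibling nodes have opposite weights and biases, so that each passes on an affine image of one side of the split and sends the other side to zero. That work concerns classification ability, and its neurons have biases. In the model below, a neuron with a non-zero bias is always active, so biases must be almost entirely avoided.

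\subsection{Memorization Capacity}

The memorization problem, studied for multilayer networks in \cite{baum}, asks for the resources needed to fit $n$ given input-output pairs exactly. For ReLU networks in fixed dimension, $O(n)$ weights suffice \cite{zhang}, and so do $O(\sqrt{n})$ neurons \cite{yun}. For well-separated inputs and finitely many labels, the number of weights can be reduced to $O(\sqrt n)$ up to logarithmic factors, which is optimal up to such factors \cite{vardi}.

Koyuncu \cite{koyuncu} counts only the resources that a single input uses. Let $q=p+1$ and $m=\lceil\log_2 n\rceil$. The main theorem of that paper \cite[Theorem 2]{koyuncu} states that any $n$ distinct points of $\mathbb{R}^p$, with non-negative labels in $\mathbb{R}^r$, are memorized by a ReLU network in which each point activates $A$ neurons and $W$ weights, where
\begin{align}
\label{eq:old}
A\le 2(q+1)m+q+r,\qquad W\le 12q(q+1)m+(r+2)q+r-2 .
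\end{align}
A synthesis theorem then gives a conditional network with $O(rq+q^2\log n)$ operations per input, and a converse shows that $\Omega(\log n)$ operations are needed.

The only proof of (\ref{eq:old}) that we know of is the original one. It translates the data into the positive orthant and halves it repeatedly by hyperplanes. At every split, a two-layer switch with skip connections copies the input to one branch and erases it on the other by means of a large negative weight. Each leaf has its own block of output neurons, and a last layer adds these blocks.

\subsection{Scope, Main Results, and Organization}

We prove this theorem under the same hypotheses, with the smaller bounds $A\le 4m+r$ and $W\le 4q+8(m-1)+2r$ for $n\ge2$. The proof rests on one observation. Let $\phi$ be the ReLU, and consider
\[
h=\phi(t-c),\qquad h'=\phi(t-c-1).
\]
If $t\le c$, both are zero. If $t\ge c+1$, then $1=h-h'$ and $t=h+c(h-h')$. The pair thus silences everything below it on one side of the threshold. On the other side, it supplies both $t$ and the constant $1$, which is all that the next pair needs. This removes the translation layer, the copying switches, the skip connections, and the output blocks at the leaves.

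Several ingredients are borrowed. The model, and the plan of deactivating subtrees of a balanced tree by zero signals, are from \cite{koyuncu}. Projecting the data to a line is standard \cite{zhang,yun,vardi}. The difference $h-h'$ is the usual ramp function, and is akin to the ``derivative neuron'' of \cite[Section 3]{bubeck}. Forwarding an invertible image of the signal in place of a copy is the idea of \cite{huang}, whose construction is the closest to ours. What we add is the use of the ramp as the bias of its own subtree, so that two neurons per node do all the work and only the first layer has biases. No cited result is used in the proofs.

Section \ref{sec:model} fixes the model, and Section \ref{sec:synth} treats synthesis. Section \ref{sec:ach} contains the new proof, which does not depend on Section \ref{sec:synth}. Section \ref{sec:conv} gives the converse, and Section \ref{sec:concl} concludes. Results are numbered like their counterparts in \cite{koyuncu}.

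\medskip
{\bf Notation:} Vectors are columns, and $\phi(z)=\max\{0,z\}$ acts componentwise. The dimensions $p$ and $r$ are positive integers, and $q=p+1$. For $x\in\mathbb{R}^p$, we write $\bar x=[\begin{smallmatrix}1\\x\end{smallmatrix}]\in\mathbb{R}^q$.

\section{System Model}
\label{sec:model}

\subsection{Unconditional Networks}

We use the model of \cite{koyuncu}. An unconditional network with input $y_0$ and output $y_L$ computes
\begin{align}
\label{eq:model}
y_\ell=\phi\bigl(W_\ell\,[y_{\ell-1}^T\cdots y_0^T]^T\bigr),\qquad \ell=1,\ldots,L.
\end{align}
The components of $y_1,\ldots,y_L$ are its neurons. A zero entry of $W_\ell$ means that there is no connection. Biases are available only through a constant input component, as in $\bar x$.

\subsection{Activity and the Cost of Computation}

\begin{definition}
Fix an input $u$ to a network $f$. A neuron is active if at least one of its incoming connections carries a non-zero value. The components of $u$ are always regarded as active. A weight is active if it is non-zero and both of its endpoints are active. We denote the numbers of active neurons and active weights by $A(u;f)$ and $W(u;f)$.
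\end{definition}

An active neuron may still output zero, so it is not enough to count the neurons with non-zero outputs.

An operation is one addition, multiplication, or comparison. Evaluating $\phi(\beta_1v_1+\cdots+\beta_kv_k)$ takes $k$ multiplications, $k-1$ additions, and one comparison, for a total of $2k$ operations. For $k=0$, the value is zero and there is no cost.

\subsection{Conditional Networks}

A conditional network is a finite program in the shape of a rooted binary tree. Each vertex executes a possibly empty list of assignments $v\leftarrow\phi(\beta_1v_1+\cdots+\beta_kv_k)$, where the $\beta_j$ are constants and the $v_j$ are input components or previously assigned variables. An internal vertex then compares one variable with a constant and passes control to one of its two children accordingly. At a leaf, designated variables form the output. The cost of an input is the number of operations along its path.

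\section{Synthesizing a Conditional Network}
\label{sec:synth}

Few active weights imply few operations. This is \cite[Theorem 1]{koyuncu}, where the bound is $p+4\omega$. We keep the original idea of branching on which values are zero. Handling one neuron at a time makes the layerwise configuration tree of \cite{koyuncu} unnecessary.

\begin{theorem}
\label{th:synth}
For every network $f:\mathbb{R}^p\to\mathbb{R}^r$ of the form (\ref{eq:model}), there is a conditional network that computes $f(u)$ for every $u$ with at most $p+3\omega$ operations, where $\omega=W(u;f)$.
\end{theorem}

\begin{proof}
Test each of the $p$ input components for being zero. Then visit the neurons one by one, in the order of their layers, maintaining that the path taken so far determines which earlier values are zero. Suppose that the next neuron has $k$ incoming connections from non-zero values. If $k=0$, its output is known to be zero at no cost. Otherwise, evaluate it from these $k$ terms and test the result for being zero. This takes $2k+1\le 3k$ operations. The $k$ weights involved are active, and each weight enters only one neuron. Summing over the neurons gives the bound.
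\end{proof}

\section{Memorization with Two Neurons per Node}
\label{sec:ach}

We now state and prove the main result.

\begin{theorem}
\label{th:ach}
Let $n\ge2$ and $m=\lceil\log_2n\rceil$. Let $x_1,\ldots,x_n\in\mathbb{R}^p$ be distinct, and let $d_1,\ldots,d_n\in\mathbb{R}^r$ have non-negative components. There is a network $f:\mathbb{R}^q\to\mathbb{R}^r$ of the form (\ref{eq:model}) such that, for every $i$, we have $f(\bar x_i)=d_i$ and
\begin{align}
\label{eq:new}
A(\bar x_i;f)\le 4m+r,\qquad W(\bar x_i;f)\le 4q+8(m-1)+2r .
\end{align}
\end{theorem}

\begin{proof}
{\bf Step-1 (Sorting):} Choose $a\in\mathbb{R}^p$ outside the finitely many hyperplanes $(x_i-x_j)^\perp$, $i\ne j$. The numbers $t_i=a^Tx_i$ are then distinct. After scaling $a$ and relabeling the patterns, we have $t_{i+1}\ge t_i+2$. Extend this sequence in steps of $2$ until it has $2^m$ terms.

Halve the interval $R=\{1,\ldots,2^m\}$ repeatedly. This gives a binary tree of intervals with root $R$ and with the singletons as leaves, at depth $m$. If the lower half of a node $I$ ends at the index $k$, put $c_I=t_k+1$. For a child $J$ of $I$, put $\sigma_J=-1$ if $J$ is the lower half, and $\sigma_J=1$ otherwise. Then
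\begin{align}
\label{eq:gap}
\sigma_J(t_i-c_I)\ge1\ \text{ for } i\in J,\qquad \sigma_J(t_i-c_I)\le-1\ \text{ for } i\in I\setminus J .
\end{align}

{\bf Step-2 (Routing):} Write the input as $u=[\begin{smallmatrix}u_1\\x\end{smallmatrix}]$, and let $g_R=u_1$ and $s_R=a^Tx$. For every child $J$ of a node $I$, let $z_J=\sigma_J(s_I-c_Ig_I)$ and
\begin{align}
\label{eq:rec}
h_J=\phi(z_J),\qquad h'_J=\phi(z_J-g_I),\qquad g_J=h_J-h'_J,\qquad s_J=\sigma_Jh_J+c_Ig_J .
\end{align}
Only $h_J$ and $h'_J$ are neurons. The symbols $g$, $s$, and $z$ abbreviate linear combinations, which are absorbed into the weights. Hence a neuron at depth $1$ reads the $q$ input components, and a deeper neuron reads only the two neurons of its parent node.

We claim that, on input $\bar x_i$, every node $J$ satisfies
\begin{align}
\label{eq:inv}
(g_J,s_J)=(1,t_i)\ \text{ if } i\in J,\qquad h_J=h'_J=0\ \text{ if } i\notin J .
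\end{align}
This is true at the root. Assume it for $I$, and let $J$ be a child of $I$.
\begin{itemize}
\item If $i\notin I$, both neurons of $J$ read only zeros, so they output zero.
\item If $i\in I\setminus J$, then $g_I=1$ and $z_J\le-1$ by (\ref{eq:gap}), so both again output zero.
\item If $i\in J$, then $g_I=1$ and $z_J\ge1$ by (\ref{eq:gap}), so $h_J=z_J$ and $h'_J=z_J-1$. Thus $g_J=1$ and $s_J=\sigma_Jz_J+c_I=t_i$.
\end{itemize}

{\bf Step-3 (Output and count):} For $j\le n$, let $\lambda_j$ be the value of $h_{\{j\}}$ on input $\bar x_j$. The last case above shows that $\lambda_j\ge1$. Add the layer of $r$ output neurons
\[
f(u)=\phi\Bigl(\sum_{j=1}^n \frac{d_j}{\lambda_j}\,h_{\{j\}}\Bigr).
\]
On input $\bar x_i$, the terms with $j\ne i$ vanish by (\ref{eq:inv}), so $f(\bar x_i)=\phi(d_i)=d_i$.

Also by (\ref{eq:inv}), the neurons of a node can be active only if its parent contains $i$. Exactly one node at each depth contains $i$, so at most four neurons are active at each of the depths $1,\ldots,m$. Together with the output layer, this gives $A(\bar x_i;f)\le4m+r$. The active neurons have at most $4q$ incoming weights in total at depth $1$, and at most $8$ at each later depth. Finally, at most two of the neurons $h_{\{j\}}$ are active, so at most $2r$ output weights are active. This proves (\ref{eq:new}).
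\end{proof}

The bounds (\ref{eq:new}) imply (\ref{eq:old}), including the constants. Indeed, $q\ge2$ and $m\ge1$ give
\[
4m\le2(q+1)m,\qquad 4q+8(m-1)\le4qm\le12q(q+1)m,\qquad 2r\le(r+2)q+r-2 .
\]
For $n=1$, the network $f(u)=\phi(d_1u_1)$ has $r$ neurons and at most $r$ non-zero weights, and it satisfies (\ref{eq:old}) as well. We have thus proved \cite[Theorem 2]{koyuncu} in full.

\begin{example}
Let the patterns be $0,2,4,6\in\mathbb{R}$, and take $a=1$. The neurons of the node $\{3,4\}$ are $h=\phi(x-3u_1)$ and $h'=\phi(x-4u_1)$. Recursion (\ref{eq:rec}) gives $h_{\{3\}}=\phi(h-2h')$ and $h_{\{4\}}=\phi(2h'-h)$. On the four patterns, $(h,h')$ equals $(0,0)$, $(0,0)$, $(1,0)$, $(3,2)$. Hence $(h_{\{3\}},h_{\{4\}})$ equals $(0,0)$, $(0,0)$, $(1,0)$, $(0,1)$.
\end{example}

\begin{corollary}
\label{cor:ops}
For every dataset as in Theorem \ref{th:ach}, some conditional network maps each $\bar x_i$ to $d_i$ with $O(q+r+\log n)$ operations. In fact, $\lceil\log_2n\rceil+2q+2r$ operations suffice.
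\end{corollary}

\begin{proof}
The first claim follows from Theorems \ref{th:synth} and \ref{th:ach}. For the second, we traverse the tree by explicit branching, as \cite{koyuncu} also suggests for its own tree. With the notation of Step-1, compute $v=\phi(a^Tx-t_1u_1)$ in $2q$ operations. On input $\bar x_i$, we have $v=t_i-t_1$. Binary search, comparing $v$ with $c_I-t_1$ at node $I$, reaches the leaf $\{i\}$ in $m$ comparisons. There, output $\phi(d_iu_1)=d_i$ in at most $2r$ operations.
\end{proof}

The network of Theorem \ref{th:ach} has $m+1$ layers, no skip connections, and $2^{m+2}-4+r<8n+r$ neurons.

As noted in \cite{koyuncu}, the original network activates several paths on inputs near a splitting hyperplane, so that (\ref{eq:old}) is not guaranteed outside the dataset. In our network, the bounds (\ref{eq:new}) hold on $\bar x$ for every $x\in\mathbb{R}^p$. To see this, note that $g_I\ge0$ implies $0\le h'_J\le h_J$, and hence $g_J\ge0$. Since $g_R=1$, these inequalities hold throughout the tree. Siblings have opposite values of $z_J$, so at most one of two siblings has a non-zero neuron. By induction, at most one node at each depth has a non-zero neuron, and the count in Step-3 applies unchanged.

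\section{Limits to Memory Recall}
\label{sec:conv}

For completeness, we include the converse. Both the statement and the argument are those of \cite[Theorem 3]{koyuncu}.

\begin{theorem}
\label{th:conv}
Let $x_1,\ldots,x_n\in\mathbb{R}^p$ and $d_1,\ldots,d_n\in\mathbb{R}$ be such that any $p+1$ of the vectors $[\begin{smallmatrix}x_i\\d_i\end{smallmatrix}]$ are linearly independent. If a conditional network maps each $x_i$ to $d_i$ with at most $\alpha$ operations, then $\alpha\ge\log_2(n/p)$.
\end{theorem}

\begin{proof}
For each $x_i$, record in order the outcomes of all comparisons, including those inside the ReLUs. Earlier outcomes determine the next instruction, so no record is a proper prefix of another. The records are binary strings of length at most $\alpha$, so at most $2^\alpha$ of them are distinct.

A record fixes the path, and it replaces every ReLU on that path by either the identity or zero. Hence there is a vector $w$ such that $d_i=w^Tx_i$ for all patterns with that record. Their vectors $[\begin{smallmatrix}x_i\\d_i\end{smallmatrix}]$ lie in a subspace of dimension $p$, so there are at most $p$ such patterns. Therefore $n\le p\,2^\alpha$.
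\end{proof}

For augmented inputs, the theorem applies with $\bar x_i$ and $q$ in place of $x_i$ and $p$. Its hypothesis then holds, for instance, for $x_i=[i\ i^2\cdots i^p]^T$ and $d_i=i^{p+1}$, by the Vandermonde determinant. With Corollary \ref{cor:ops}, the worst-case cost of recalling $n$ non-negative scalar labels lies between $\log_2n-\log_2q$ and $\lceil\log_2n\rceil+2q+2$. In fixed dimension it is $\log_2n+O(1)$, and in particular $\Theta(\log n)$.

\section{Conclusions and Discussions}
\label{sec:concl}

We have proved the memorization theorem of \cite{koyuncu} by sorting the data along a line and placing the same pair of ReLUs at every non-root node of a search tree. One pair tests a threshold, forwards the signal, and provides the bias for its subtree. The resulting bounds are smaller than the original ones, and they remain valid outside the dataset.

Like the original network, ours has a number of neurons that is linear in $n$, and it uses real weights whose magnitude depends on the spacing of the data. We have not addressed bit complexity, nor the question raised in \cite{koyuncu} of whether logarithmic cost can be achieved with $O(\sqrt n)$ neurons in total.

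\begin{thebibliography}{99}

\bibitem{bengio}
Y. Bengio, N. L\'eonard, and A. Courville, ``Estimating or propagating gradients through stochastic neurons for conditional computation,'' arXiv:1308.3432, 2013.

\bibitem{branchynet}
S. Teerapittayanon, B. McDanel, and H. T. Kung, ``BranchyNet: Fast inference via early exiting from deep neural networks,'' in \emph{International Conference on Pattern Recognition}, 2016.

\bibitem{shazeer}
N. Shazeer, A. Mirhoseini, K. Maziarz, A. Davis, Q. Le, G. Hinton, and J. Dean, ``Outrageously large neural networks: The sparsely-gated mixture-of-experts layer,'' arXiv:1701.06538, 2017.

\bibitem{belcak}
P. Belcak and R. Wattenhofer, ``Fast feedforward networks,'' arXiv:2308.14711, 2023.

\bibitem{huang}
C. Huang, ``Interpretations of deep learning by forests and Haar wavelets,'' arXiv:1906.06706, 2019.

\bibitem{baum}
E. B. Baum, ``On the capabilities of multilayer perceptrons,'' \emph{Journal of Complexity}, vol.~4, pp.~193--215, 1988.

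\bibitem{zhang}
C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, ``Understanding deep learning requires rethinking generalization,'' in \emph{International Conference on Learning Representations}, 2017.

\bibitem{yun}
C. Yun, S. Sra, and A. Jadbabaie, ``Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity,'' in \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1810.07770.

\bibitem{vardi}
G. Vardi, G. Yehudai, and O. Shamir, ``On the optimal memorization power of ReLU neural networks,'' in \emph{International Conference on Learning Representations}, 2022. arXiv:2110.03187.

\bibitem{koyuncu}
E. Koyuncu, ``Memorization capacity of neural networks with conditional computation,'' in \emph{International Conference on Learning Representations}, 2023. arXiv:2303.11247.

\bibitem{bubeck}
S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, ``Network size and weights size for memorization with two-layers neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.02855.

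\end{thebibliography}

\end{document}
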